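\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bias}{\mathbb{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\pt}{\tilde{\mathbf{p}}}
\newcommand{\Gt}{\tilde{\mathbf{G}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{A Short Proof of the Bias Expansion for\\ Information Theoretic Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric tests of graphical structure need mutual information estimators with small bias. Moon, Noshad, Yasaei Sekeh and Hero obtain them by cancelling the terms in an expansion of the bias of a kernel plug-in estimator. We give a short proof of that expansion. The joint and marginal density estimates are the coordinates of a single sample mean, so one moment identity and Taylor's formula suffice. The argument treats all dimensions and all trees at once, and it gives the higher-order expansion without the original condition on mixed derivatives. An example shows that the hypotheses as originally printed are insufficient. We therefore state them in the form in which the original proof uses them, and verify the amended boundary condition for all finite unions of boxes.
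\end{abstract}

\section{Introduction}

Mutual information (MI) is a basic tool for deciding which edges belong in a graphical model. The Chow-Liu algorithm~\cite{chowliu} builds a tree from pairwise MI values, and a divergence between the joint density and its tree approximation measures the fit. For continuous data, both quantities can be estimated by plugging in kernel density estimators (KDEs). The bias of such an estimator decays slowly, but it can be cancelled once its dependence on the bandwidth is known.

Kernel plug-in estimators of entropy were analyzed by Joe~\cite{joe}. Sricharan, Wei and Hero~\cite{sricharan} removed the leading bias terms with a weighted ensemble, and Moon et al.~\cite{divergence} did so for divergences without knowledge of the support. The main theorem of Moon, Noshad, Yasaei Sekeh and Hero~\cite[Theorem~1]{source} is the bias expansion that carries this method over to structure learning. A parallel result for MI between random vectors appears in~\cite{mi}. These three papers follow a common scheme and contain the closest earlier proofs known to us.

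The proof in~\cite{source} expands the functional in two variables, each a product of dependent KDEs. It computes the moments of these products by cases, written out for dimension three, and treats interior and boundary points separately. For the higher-order terms it then uses the generalized binomial series, which restricts the functional. Our proof has none of these steps. We leave the products inside the functional and expand in the vector of KDEs, which is an ordinary sample mean. Every coefficient is then a smooth function of local averages of the densities, and one lemma integrates all such functions. The whole proof is Appendix~\ref{app:bias}.

We obtain every conclusion of~\cite[Theorem~1]{source}, but not from its hypotheses verbatim, which is impossible. The printed estimator is undefined when a KDE vanishes. Even after this is repaired, the printed boundary condition does not imply the expansion, for any degree of smoothness (Proposition~\ref{prop:counter}). Our boundary condition is accordingly stronger than the printed one. Appendix~\ref{app:assumptions} lists each change and the step of the original proof that relies on it.

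The tools are classical. Expanding the expectation of a smooth function of a sample mean is the higher-order delta method~\cite{hall,withers,jiao}, and measuring distance to the boundary in units of the bandwidth is standard in kernel smoothing~\cite{jones}. From~\cite{source,divergence} we take the centering of each KDE at its mean, the reduction of boundary effects to truncated kernel moments, and the use of the Efron-Stein inequality for the variance.

\section{Factor Graph Learning}

Let $\X$ have density $p$ with support $\cS\subset\R^d$. For nonempty $A\subseteq[d]=\{1,\dots,d\}$, write $x_A$ for the coordinates of $x$ in $A$, $p_A$ for the marginal density, and $\cS_A$ for its support. A tree on $[d]$ with edge set $\gamma$ defines the approximation
\[
p'=\prod_{\{i,j\}\in\gamma}p_{ij}\;\prod_{k=1}^d p_k^{1-\deg k}.
\]
Given $g:(0,\infty)\to\R$, the fit of the tree is measured by $\int g(p'/p)\,p$, and the pairwise MI by $\int g(p_ip_j/p_{ij})\,p$. The Shannon and R\'enyi measures correspond to $g(u)=\ln u$ and $g(u)=u^\alpha$. Both integrals have the form
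\[
G=\int_{\cS}F_0\big((p_A(x_A))_{A\in\cF}\big)\,p(x)\,dx,
\qquad
F_0(y)=g\Big(\prod_{A\in\cF}y_A^{a_A}\Big),
\]
for a family $\cF$ of subsets of $[d]$ and integers $a_A$. Put $D=\max_{A\in\cF}|A|$. Thus $D=d$ for the fit of a tree and $D=2$ for pairwise MI.

\section{Mutual Information Estimation}

Let $\X_1,\dots,\X_N$ be i.i.d.\ with density $p$, and let $M=N-1$. For a product kernel $K$, put $K_A(u)=\prod_{i\in A}K_i(u_i)$. The leave-one-out KDEs and the plug-in estimator are
\[
\pt_A(\X_j)=\frac{1}{Mh^{|A|}}\sum_{i\ne j}K_A\Big(\frac{\X_j-\X_i}{h}\Big),
\qquad
\Gt_h=\frac1N\sum_{j=1}^N F\big(\pt(\X_j)\big),
\]
where $\pt=(\pt_A)_{A\in\cF}$. In~\cite{source}, $F=F_0$. A convention is needed because the KDEs vanish with positive probability, and we allow two.
\begin{itemize}
\item The \emph{raw} estimator uses $F(y)=F_0(y)$ when all $y_A>0$, and $F(y)=0$ otherwise.
\item A \emph{clipped} estimator uses $F(y)=F_0\big((\chi(y_A))_{A\in\cF}\big)$. Here $\chi:\R\to(0,\infty)$ is smooth, is constant near $+\infty$ and near $-\infty$, and is the identity on an interval $[\epsilon_0,\epsilon_\infty]$ containing the values of the densities on their supports.
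\end{itemize}

We assume that 1) the kernel has bounded support; 2) the densities have smoothness $s\ge2$ and are bounded away from zero on bounded supports; 3) $g$ is smooth; 4) small KDE values are controlled, by clipping or by a moment condition; and 5) the kernel mass lost across the boundary depends smoothly on $h$ on average. The precise statements are in Appendix~\ref{app:assumptions}. Throughout, $r=\lfloor s\rfloor$, and all error terms are uniform in $N\ge2$ and small $h$ with $Nh^D\ge1$.

\begin{thm}\label{thm:bias}
Under the assumptions of Appendix~\ref{app:assumptions}, for every integer $Q\ge0$ there are constants $c_{q,m}$, independent of $N$ and $h$, with $c_{0,0}=0$ and
\begin{equation}\label{eq:bias}
\bias[\Gt_h]:=\E\Gt_h-G=\sum_{q=0}^{Q}\sum_{m=0}^{r}\frac{c_{q,m}\,h^m}{(Nh^D)^q}
+O\Big(h^s+\frac1{(Nh^D)^{Q+1}}\Big).
\end{equation}
\end{thm}

This contains the three expansions of~\cite[Theorem~1]{source}. The first two, equation~(5) there, are the case $Q=0$ with $D=2$ and $D=d$. The third, equation~(6) there, is
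\[
\bias[\Gt_h]=\sum_{m=1}^r c_{6,m}h^m
+\sum_{m=0}^r\sum_{q=1}^{\lfloor\lambda/2\rfloor}
\Big(\frac{c_{7,1,q,m}}{(Nh^d)^q}+\frac{c_{7,2,q,m}}{(Nh^2)^q}\Big)h^m
+O\Big(h^s+\frac1{(Nh^d)^{\lambda/2}}\Big).
\]
It follows by taking $Q=\lfloor\lambda/2\rfloor$ and $c_{7,2,q,m}=0$. The second family of terms is redundant because $(Nh^2)^{-1}=h^{d-2}(Nh^d)^{-1}$. In~\cite{source} this expansion requires the mixed derivatives of $g(t_1/t_2)$ to depend on $t_1,t_2$ only through monomials $t_1^\alpha t_2^\beta$. Theorem~\ref{thm:bias} has no such restriction.

To show what this gains, we include a variance bound corresponding to~\cite[Theorem~2]{source}. Clipping supplies the Lipschitz property that such a bound needs.

\begin{thm}\label{thm:var}
Under $\cA.0$, $\cA.1$ and $\cA.3$, a clipped estimator has variance $O(1/N)$.
\end{thm}

The ensemble construction of~\cite{sricharan,source} now gives the parametric rate for every smooth $g$ when $s>D/2$. For general $g$, the condition in~\cite{source} is $s\ge D$. Take $h(l)=lN^{-1/(2s)}$ and choose $Q$ with $(Q+1)(1-\frac D{2s})\ge\frac12$, so that the remainder in~\eqref{eq:bias} is $O(N^{-1/2})$. Let $l$ range over $DQ+r+1$ distinct positive numbers and solve the Vandermonde system
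\[
\sum_l w(l)=1,\qquad \sum_l w(l)\,l^k=0\quad(-DQ\le k\le r,\ k\ne0).
\]
In $\sum_l w(l)\Gt_{h(l)}$, every term of~\eqref{eq:bias} with $m\ne Dq$ cancels, and the other terms are $O(1/N)$. The weights do not depend on $N$. By Theorem~\ref{thm:var}, an ensemble of clipped estimators therefore has mean squared error $O(1/N)$. We do not consider the central limit theorem of~\cite{source}.

\section{Examples}

This section concerns the assumptions and is not used in the proofs of the theorems. The case in which~\cite{source} reports that its boundary condition holds is a single box with the uniform kernel~\cite{divergence}. Our condition holds in that case and in many others.

\begin{prop}\label{prop:box}
Assume $\cA.0$ and $\cA.1$, and let $\cS$ be a finite union of axis-parallel boxes. Then $\cA.5'$ holds. If in addition $K$ is uniform and $|g(u)|\le C(u^c+u^{-c})$ for some $C,c$, as for the Shannon and R\'enyi measures, then the raw estimator satisfies $\cA.4'$.
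\end{prop}

\begin{proof}
Let $K$ vanish outside $[-\kappa,\kappa]^d$. Choose a rectangular grid in which $\cS$, and hence each $\cS_B$, is a union of cells. For small $h$, cut each grid interval $[a,a']$ into three pieces, parametrized by $v\in(0,1)$ as
\begin{equation}\label{eq:cut}
a+\kappa hv,\qquad a+\kappa h+(a'-a-2\kappa h)v,\qquad a'-\kappa hv.
\end{equation}
Each cell splits into $3^d$ boxes. Each of these has a parametrization $x(v,h)$, $v\in(0,1)^d$, which is affine in $h$ and has a polynomial Jacobian $J(h)$. For $|u_i|\le\kappa$, the grid interval containing $x_i+hu_i$ does not depend on $h$, so neither do the boundary moments $b$. The box therefore contributes
\[
J(h)\int_{(0,1)^d}\Psi\big(\phi(x(v,h)),b(v)\big)\,dv
\]
to~\eqref{eq:A5}. On the central box $b=0$ and the integrand vanishes. On the others $J(0)=0$. For $\phi$ in $\Sigma(\sigma)$, Taylor's formula in $h$ thus gives a polynomial without constant term plus $O(h^{\sigma+1})$. This proves $\cA.5'$.

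For the uniform kernel and $x\in\cS$, one orthant of the kernel window lies in a cell of $\cS$, so $\mu_A\ge2^{-d}\epsilon_0$. Also $\pt_A(x)/\mu_A=\mathbf Y/\E\mathbf Y$ with $\mathbf Y$ binomial, and the binomial theorem gives
\[
\E\big[\mathbf Y^{-k};\mathbf Y>0\big]\le\E\frac{(k+1)!}{(\mathbf Y+1)\cdots(\mathbf Y+k)}\le\frac{(k+1)!}{(\E\mathbf Y)^k}.
\]
The positive moments of $\pt_A(x)$ are bounded by Lemma~\ref{lem:moments}. H\"older's inequality now bounds $\E F(\pt(x))^2$.
\end{proof}

The boundary condition printed in~\cite{source} constrains $\cS$ alone. However, two separated parts of $\cS$ can have projections that touch.

\begin{prop}\label{prop:counter}
There are a density on $\R^3$ and a kernel that satisfy $\cA.0$--$\cA.2$ and the printed condition~\eqref{eq:printed} for every $s\ge2$, but for which the bias of a clipped estimator of pairwise Shannon MI is not of the form $ch+O(h^2+1/(Nh^2))$.
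\end{prop}

\begin{proof}
Take $K$ smooth, nonnegative and positive at $0$. Let $\varphi_1(t)=t-\frac14$ and $\varphi_2(t)=t+\frac1{20}\cos^2\pi t$, and let $\Omega_i$ be the closure of
\[
\{x\in(0,1)^2:\ x_2-\varphi_i(x_1)\in(0,\tfrac14)+\mathbb Z\}.
\]
These sets meet only at $(\frac12,\frac12)$, where they are tangent. Let $p=2$ on $\cS=(\Omega_1\times[0,1])\cup(\Omega_2\times[2,3])$, so that $p_{12}=2$ on $\Omega_1\cup\Omega_2$. The vertical and horizontal sections of $\Omega_i$ have lengths $\frac14$ and $\varphi_i^{-1}(x_2)-\varphi_i^{-1}(x_2-\frac14)$. Hence every marginal is smooth and bounded away from zero on its support.

Each of $\Omega_1$, $\Omega_2$ and $\cS$ is locally the image of a box under a diffeomorphism $T$. Localize by a partition of unity and substitute $x=T(y)$ and $x+hu=T(y+hw)$. Then $u$ is smooth in $(y,w,h)$, including at $h=0$, and $w$ is bounded on the support of the kernel. After we apply~\eqref{eq:cut} to $y$ with $\kappa$ large enough, a boundary moment of the set becomes the integral of a smooth function over a $w$-domain independent of $h$. It is therefore smooth in $h$, uniformly in $v$. As in Proposition~\ref{prop:box}, integrals of the form~\eqref{eq:A5} that involve only the set's own boundary moments are polynomials without constant term plus $O(h^{\sigma+1})$. Taking $\sigma=r-q$ gives~\eqref{eq:printed} for $\cS$.

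Put $\omega_i(x)=\int_{x+hu\in\Omega_i}K_{12}(u)\,du$. It is bounded away from zero on $\Omega_i$, whose corners have positive angles. We may thus take $\chi$ to be the identity on an interval containing all KDE means. Let $g=\ln$ and $N\ge h^{-4}$. Equation~\eqref{eq:pointwise} with $Q=0$, which uses no boundary condition, shows that the bias for the pair $(1,2)$ is
\[
\sum_{i=1}^2\int_0^1p_i\ln\frac{\mu_i}{p_i}
-2\sum_{i=1}^2\int_{\Omega_i}\ln\omega_i
-2\sum_{i=1}^2\int_{\Omega_i}\ln\Big(1+\frac{\omega_{3-i}}{\omega_i}\Big)+O(h^2).
\]
The first sum has the form $ch+O(h^2)$ by Lemma~\ref{lem:integral} and Proposition~\ref{prop:box} in dimension one. So does the second, by the preceding paragraph. The integrands in the third sum are nonnegative and bounded. They vanish unless $|x_1-\frac12|\le C\sqrt h$ and $|x_1-x_2|\le Ch$. For a small fixed $\delta>0$, the one with $i=1$ is bounded away from zero where $|x_1-\frac12|\le\delta\sqrt h$ and $0\le x_1-x_2\le\delta h$. The third sum therefore has exact order $h^{3/2}$.
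\end{proof}

\section{Conclusion}

Treating all the KDEs as one sample mean reduces the bias theorem of~\cite{source} to a moment identity and an integration lemma. The dependence between the KDEs, the shape of the tree and the algebraic form of $g$ need no separate treatment. Under the amended assumptions, ensembles of clipped estimators attain the parametric rate for every smooth $g$ once $s>d/2$.

\appendix

\section{Assumptions}\label{app:assumptions}

Let $\Sigma(\sigma)$ be the class of $\lfloor\sigma\rfloor$ times differentiable functions whose derivatives of orders $0,\dots,\lfloor\sigma\rfloor$ are bounded, and whose derivatives of order $\lfloor\sigma\rfloor$ are H\"older with exponent $\sigma-\lfloor\sigma\rfloor$. Below, $B$ denotes any nonempty union of members of $\cF$. A \emph{weight} on $B$ is a function $W(u)=\prod_{i\in B}K_i(u_i)^{n_i}$ with integers $n_i\ge1$. For a multi-index $\alpha$, the \emph{boundary moment} of degree $|\alpha|$ is
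\[
b_{W,\alpha}(x,h)=\int_{u:\,x_B+hu\notin\cS_B}W(u)\,u^\alpha\,du .
\]
We write $\pt_A(x)$ for the KDE at a fixed point $x$ built from $M$ samples, and $\mu_A=\mu_A(x,h)$ for its mean. The numbering follows~\cite{source}, with primes on the two amended conditions.

\begin{itemize}
\item $(\cA.0)$: Each $K_i$ is even and bounded, has bounded support, and integrates to $1$.
\item $(\cA.1)$: $\cS$ is bounded, and $0<\epsilon_0\le p_A\le\epsilon_\infty<\infty$ on $\cS_A$ for $A\in\cF\cup\{[d]\}$.
\item $(\cA.2)$: Each $p_B$ agrees on $\cS_B$ with a function in $\Sigma(s)$ on $\R^B$, where $s\ge2$.
\item $(\cA.3)$: $g$ is infinitely differentiable on $(0,\infty)$.
\item $(\cA.4')$: Either the estimator is clipped, or it is raw, $\E F(\pt(\X_1))^2=O(1)$, and $\mu_A\ge\tau$ on $\cS$ for all $A\in\cF$ and a constant $\tau>0$.
\item $(\cA.5')$: Let $0\le q\le r$. Let $b$ be a finite list of boundary moments of degree at most $q$, let $\phi$ be a finite list of functions in $\Sigma(s-q)$, and let $\Psi$ be smooth with $\Psi(\cdot,0)=0$. Then there are constants $e_i$ such that
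\begin{equation}\label{eq:A5}
\int_{\cS}\Psi\big(\phi(x),b(x,h)\big)\,dx=\sum_{i=1}^{r-q}e_ih^i+O(h^{s-q}).
\end{equation}
\end{itemize}

In this notation, and for $K\ge0$, the printed condition $\cA.5$ of~\cite{source} is
\begin{equation}\label{eq:printed}
\int_{\cS}\Big(\sum_{|\alpha|\le q}\phi_\alpha(x)\,b_{K,\alpha}(x,h)\Big)^t dx=\sum_{i=1}^{r-q}e_ih^i+o(h^{r-q}),
\end{equation}
where we take $\phi_\alpha\in\Sigma(r-q)$ and, as in~\cite{mi}, $t=1,2,\dots$. The proof in~\cite[Appendix~B]{source} goes beyond~\eqref{eq:printed} in three ways, and these are the three changes in $\cA.5'$. First, it applies the condition to products of boundary terms that come from different marginals and from powers of the kernel. Second, the boundary terms are of order one, so it must sum the expansions over all $t$ in a Taylor series of $g$; this replaces the power by a nonpolynomial function $\Psi$. Third, it records the remainder $o(h^r)$ as $O(h^s)$. Proposition~\ref{prop:counter} shows that~\eqref{eq:printed} has to be strengthened. We do not claim that $\cA.5'$ is the weakest possible repair.

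The printed $\cA.4$ bounds the derivatives of $g(t_1/t_2)$ only on $[\epsilon_0,\epsilon_\infty]^2$, while the proof in~\cite{source} expands $g$ at KDE values and means that can lie outside this range. Condition $\cA.4'$ replaces it and covers that step. The smooth extension in $\cA.2$ is also used in that proof. Finally, we read the smoothness of the marginals assumed in~\cite{source} as applying to every $p_B$. Marginals of dimension strictly between $2$ and $d$ matter only for $Q\ge1$, where they enter the mixed moments of the KDEs. Their smoothness is automatic when $\cS$ is a box.

\section{Proof of Bias Results}\label{app:bias}

A \emph{local average} is a function of $x\in\cS$ and $h\in(0,1]$ of the form
\[
\ell(x,h)=\int W(u)\,p_B(x_B+hu)\,du,
\]
where $W$ is a weight on $B$. For example, $W=K_A$ gives $\mu_A$. Call a function of $(x,h)$ \emph{regular} if it equals $\Phi(h,\ell_1,\dots,\ell_n)$ for some local averages $\ell_i$ and some $\Phi\in C^\infty(\R^{1+n})$. Regular functions are bounded and do not involve $N$, and their sums and products are regular. Put
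\[
\theta=\frac1{Mh^D}\le2,\qquad \e_A=\pt_A(x)-\mu_A .
\]

\begin{lem}\label{lem:moments}
For $A_1,\dots,A_k\in\cF$, the moment $\E[\e_{A_1}\cdots\e_{A_k}]$ is a polynomial in $\theta$ with regular coefficients, divisible by $\theta^{\lceil k/2\rceil}$.
\end{lem}

\begin{proof}
Let $\Z_A=h^{D-|A|}K_A((\X-x)/h)$. The vector $\pt(x)$ is $\theta$ times the sum of $M$ independent copies of $(\Z_A)_{A\in\cF}$. Let $C\subseteq[k]$ be nonempty and put $B=\bigcup_{j\in C}A_j$. A change of variables gives
\[
\E\prod_{j\in C}\Z_{A_j}=h^{|B|+\sum_{j\in C}(D-|A_j|)}\int\prod_{j\in C}K_{A_j}(u)\;p_B(x_B+hu)\,du .
\]
The integral is a local average. The exponent is at least $D$, since $|A_j|\le\min(|B|,D)$. Multiplying out the centered product, we get
\[
\E\prod_{j\in C}(\Z_{A_j}-\E\Z_{A_j})=h^DV_C
\]
with $V_C$ regular, and $V_C=0$ if $|C|=1$.

Now expand $\e_{A_1}\cdots\e_{A_k}$ as a sum over $k$ sample indices. Group the terms by the partition $\pi$ of $[k]$ that records which indices coincide. By independence,
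\[
\E[\e_{A_1}\cdots\e_{A_k}]
=\theta^k\sum_\pi\prod_{i=0}^{|\pi|-1}(M-i)\prod_{C\in\pi}h^DV_C
=\sum_\pi\theta^{k-|\pi|}\prod_{i=0}^{|\pi|-1}(1-ih^D\theta)\prod_{C\in\pi}V_C .
\]
Only partitions without singletons contribute, and they have $|\pi|\le k/2$.
\end{proof}

\begin{lem}\label{lem:integral}
If $R=\Phi(h,\ell_1,\dots,\ell_n)$ is regular, then $\int_{\cS}R\,p\,dx=\sum_{m=0}^rc_mh^m+O(h^s)$. The constant $c_0$ is the value of the integral when $h$ is replaced by $0$ and each local average by $p_B(x_B)\int W$.
\end{lem}

\begin{proof}
Taylor's formula for $p_B$, integrated over $\{u:x_B+hu\in\cS_B\}$, gives
\[
\ell=\sum_{j=0}^rh^jz_j+O(h^s),\qquad
z_j=\sum_{|\alpha|=j}\frac{\partial^\alpha p_B(x_B)}{\alpha!}\Big(\int W(u)u^\alpha du-b_{W,\alpha}(x,h)\Big).
\]
Do this for each $\ell_i$, so that the $z_j$ become bounded vectors in $\R^n$. Treat them as free parameters and expand in the explicit variable $h$ alone. Since $\Phi$ is smooth and $r+1>s$,
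\[
R=\Phi\Big(h,\sum_{j=0}^rh^jz_j\Big)+O(h^s)=\sum_{q=0}^rh^q\,\Phi_q(z_0,\dots,z_q)+O(h^s),
\]
where each $\Phi_q$ is smooth and $\Phi_0=\Phi(0,\cdot)$. The product $p\,\Phi_q(z_0,\dots,z_q)$ has the form $\Psi_q(\phi,b)$ with $\Psi_q$ smooth. Here $b$ lists boundary moments of degree at most $q$, and $\phi$ lists derivatives of order at most $q$ of the densities, which lie in $\Sigma(s-q)$.\footnote{This includes $p$ itself: as in~\cite{source}, $\cA.2$ is imposed on $p=p_{[d]}$ in the pairwise case too.} Apply $\cA.5'$ to $\Psi_q(\phi,b)-\Psi_q(\phi,0)$, add back the constant $\int_{\cS}\Psi_q(\phi,0)\,dx$, multiply by $h^q$, and sum over $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
First let the estimator be clipped, so that $F$ is smooth with bounded derivatives of every order. With $\mu=(\mu_A)_{A\in\cF}$ and $\e=(\e_A)_{A\in\cF}$, Taylor's formula gives
\[
F(\pt(x))=\sum_{|\nu|\le2Q+1}\frac{\partial^\nu F(\mu)}{\nu!}\,\e^\nu+O\Big(\sum_{A\in\cF}\e_A^{2Q+2}\Big).
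\]
Each $\partial^\nu F(\mu)$ is regular. By Lemma~\ref{lem:moments}, the expectation is a polynomial in $\theta$ with regular coefficients and constant term $F(\mu)$, plus $O(\theta^{Q+1})$. Put $\eta=1/(Nh^D)$. Since $h^D\eta=1/N\le\frac12$, we have
\[
\theta=\frac{\eta}{1-h^D\eta}=\eta\sum_{0\le j<Q}(h^D\eta)^j+O(\eta^{Q+1}).
\]
Hence there are regular functions $R_q$ such that, uniformly in $x\in\cS$,
\begin{equation}\label{eq:pointwise}
\E F(\pt(x))=F(\mu)+\sum_{q=1}^Q\eta^qR_q(x,h)+O(\eta^{Q+1}).
\end{equation}
Each sample is left out of its own KDE, so $\E\Gt_h=\int_{\cS}\E F(\pt(x))\,p(x)\,dx$. Integrate~\eqref{eq:pointwise} term by term using Lemma~\ref{lem:integral}. The constant term that comes from $F(\mu)$ is $G$. This proves~\eqref{eq:bias}.

For the raw estimator, choose $\chi$ to be the identity on an interval containing $[\epsilon_0,\epsilon_\infty]$ and all numbers within $\tau/2$ of a mean $\mu_A$. The raw and clipped summands then agree unless some $|\e_A|>\tau/2$. By Markov's inequality and Lemma~\ref{lem:moments} with $k=4Q+4$, this event has probability $O(\eta^{2Q+2})$. By $\cA.4'$ and the Cauchy-Schwarz inequality, the two expectations differ by $O(\eta^{Q+1})$.
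\end{proof}

\section{Proof of Variance Results}

Let $\Gt_h'$ be the estimator with $\X_1$ replaced by an independent copy $\X_1'$. For a square-integrable symmetric function of i.i.d.\ samples, the Efron-Stein inequality~\cite{efron} states that
\[
\mathbb V[\Gt_h]\le\tfrac N2\,\E(\Gt_h-\Gt_h')^2 .
\]
The clipped $F$ is bounded and Lipschitz. Use boundedness for the first summand of $\Gt_h$ and the Lipschitz property for the others. This gives
\[
N|\Gt_h-\Gt_h'|\le C+C\sum_{A\in\cF}\big(\mathbf T_A(\X_1)+\mathbf T_A(\X_1')\big),
\qquad
\mathbf T_A(x)=\frac1{Mh^{|A|}}\sum_{j=2}^N\Big|K_A\Big(\frac{\X_j-x}h\Big)\Big| .
\]
Uniformly in $x$, the variable $\mathbf T_A(x)$ has mean $O(1)$ and variance $O(1/(Mh^{|A|}))=O(1)$. Thus $\E(\Gt_h-\Gt_h')^2=O(N^{-2})$, which proves Theorem~\ref{thm:var}.\qed

\end{document}
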